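\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Dg}{D_{\mathrm{global}}}

\begin{document}

\title{When to Stop Sensing: Hitting-Time Bounds on the Deadline for Unbiased Federated Learning over Markov Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle that gathers its training data on the road over-represents the streets near its starting point. The Sense4FL framework for federated learning (FL) reduces this bias, called the global divergence, by choosing where each vehicle stops collecting. However, it does not determine how small the bias can be made within a deadline. In this paper, we study this question when routes follow a known lazy Markov chain on $B$ street blocks, every time slot yields the same amount of data, and the target is the stationary traffic distribution. We show that randomized stopping alone can make the global divergence \emph{exactly zero}. For reversible chains, the deadline that one vehicle needs from its worst starting block equals the maximal hitting time $\thit$, up to absolute constants. With a shorter deadline $n\le c\,\thit$, some starting block and some two-class labeling force divergence $\Omega(1/n)$, even if the route is known in advance. For a fleet with free aggregation weights on a reversible chain, the deadline has the order of the hitting time of the fleet's positions, up to an additive mixing time. Without reversibility, $O(\thit\log B)$ slots suffice for one vehicle, and a one-way ring shows that the logarithm is necessary. On a toroidal grid, $S$ evenly spaced vehicles need $\Theta((B/S)\log(B/S))$ slots, and no placement improves this order.
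\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL)~\cite{mcmahan} lets vehicles adapt a perception model to a region without uploading their images. Unlike an ordinary client, a vehicle has no fixed dataset. It trains on what it has seen, which depends on where it started, on an uncertain route, and on how long it kept recording. If the collected data do not represent the region on average, FL optimizes the wrong loss, and more rounds do not repair the error.

Ma \textit{et al.}~\cite{ma} proposed Sense4FL to address this issue. Its distinctive decision variable is a stopping point for every possible route of every selected vehicle. The vehicle trains on the entire prefix of its route up to that point and must finish before a deadline. The bias is measured by the \emph{global divergence}, the $\ell_1$ distance between the expected label distribution of the prefixes and that of the region. With one local step, this is the whole objective of~\cite{ma}.

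The approximation guarantee in~\cite{ma} compares an algorithm with the best stopping policy. It does not say how good the best policy is. Consider one vehicle performing a lazy random walk on a toroidal grid of $B$ blocks. The walk forgets its start after $\Theta(B)$ slots and visits every block after $\Theta(B\log^2B)$ slots on average~\cite{lp}. If the vehicle records until the deadline, its data are biased however late the deadline is. We will see that a route-dependent stop removes the bias in all $B$ blocks at once, and that the deadline needed for this is $\Theta(B\log B)$. Thus mixing is not enough, and coverage is more than is needed.

We work with routes drawn from a known Markov chain, equal amounts of data per slot, and block weights equal to the stationary traffic density. Our contributions are as follows.
\begin{itemize}
\item First, we prove that the global divergence can be forced to be $\Omega(1/n)$ until the deadline $n$ reaches a hitting-time scale. The bound holds for every irreducible chain and needs only two classes. It allows arbitrary aggregation weights, advance knowledge of the route, and route-dependent upload failures with a constant success probability.
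\item Second, for lazy reversible chains, we match this scale with randomized online rules that have zero global divergence. For one vehicle and the worst start, the optimal deadline is $\Theta(\thit)$. For any fleet with free weights, we determine it up to constants and an additive mixing time.
\item Then, for lazy chains that need not be reversible, we prove that $O(\thit\log B)$ slots suffice for one vehicle. We construct a one-way ring on which this order is necessary when all uploads are delivered.
\item Finally, on the toroidal grid we determine the optimal deadline for evenly spaced fleets, with no additive term, and show that even spacing is order-optimal.
\end{itemize}

Section~\ref{sec:work} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} relates the bias to training, and Section~\ref{sec:problem} defines the optimal deadline. Section~\ref{sec:design} contains the main results, which Section~\ref{sec:grid} applies to the grid. Section~\ref{sec:conclusion} concludes, and the Appendix contains the longer proofs.

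\section{Related Work}\label{sec:work}
Zhao \textit{et al.}~\cite{zhao} related the error of FL to $\ell_1$ distances between label distributions. Cho \textit{et al.}~\cite{cho} analyzed the effect of biased client selection, and Zhang \textit{et al.}~\cite{cbs} selected clients to reduce class imbalance. These works treat the local datasets as given. Ma \textit{et al.}~\cite{ma} made them depend on a stopping decision, and we adopt that mechanism and its divergence measure. Even~\cite{even} found hitting times in the oracle complexity of gradient descent along a Markov chain, where no stopping decision is involved.

The closest mathematical results concern the initial bias of steady-state simulation. An average over $n$ steps generally has bias of order $1/n$. Meketon and Heidelberger~\cite{mh} lowered this to $O(1/n^2)$ by continuing until the first regeneration after time $n$. Hsieh \textit{et al.}~\cite{hig} compared several related estimators. Asmussen \textit{et al.}~\cite{agt} and Lov\'asz and Winkler~\cite{lw} generated exactly stationary \emph{states}, after which the preceding path is discarded. Glynn and Rhee~\cite{gr}, Jacob \textit{et al.}~\cite{joa}, and Kahal\'e~\cite{kahale} obtained unbiased estimators by adding signed corrections from coupled copies of the chain. Oliveira~\cite{oliveira} and Peres and Sousi~\cite{ps} characterized mixing times by hitting times of large sets.

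\begin{table}[t]
\centering
\caption{Ways of handling the initial bias of a fixed chain.}
\label{tab:work}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Bias} & \textbf{Plain prefix} & \textbf{Uses $P$}\\ \hline
Fixed length & $O(1/n)$ & yes & no\\ \hline
Last cycle~\cite{mh} & $O(1/n^2)$ & yes & no\\ \hline
Stationary stop~\cite{lw} & $0$ & no & yes\\ \hline
Coupling~\cite{gr,joa,kahale} & $0$ & no & to couple\\ \hline
This paper & $0$ & yes & yes\\ \hline
\end{tabular}
\end{table}

However, a Sense4FL vehicle follows one route and keeps a plain prefix of it. To our knowledge, earlier work neither makes such a prefix exactly unbiased within a hard deadline nor identifies the deadline required. We do both, at the price of knowing the transition matrix $P$; see Table~\ref{tab:work}.

Our proofs borrow several classical ideas. That optional stopping can raise the mean of an average is the subject of the $S_n/n$ problem of Chow and Robbins~\cite{cr}. We also use the forward--backward martingale decomposition of Lyons and Zheng~\cite{lz}, in a discrete form like that of Naor \textit{et al.}~\cite{npss}, and the balance identity for occupation measures~\cite{pitman,lw}. Our lower bound is built on the standard equilibrium potential of a set.

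\section{The Data Collection Framework}\label{sec:model}
This section specializes the model of~\cite{ma} to Markov routes. For a measure $\nu$ and a function $f$, we write $\nu(f)=\sum_b\nu(b)f(b)$.

\subsection{System Model}
\subsubsection{Vehicular mobility}
The region has blocks $\mathcal B=\{1,\dots,B\}$, where $B\ge2$. A route $X_0,X_1,\dots$ is an irreducible Markov chain with transition matrix $P$ and stationary distribution $\pi$. Subscripts on $\PP$ and $\E$ indicate the initial block or distribution.

The chain is \emph{lazy} if $P(b,b)\ge1/2$ for all $b$, so that a vehicle stays in a block for at least two slots on average. It is \emph{reversible} if $\pi(b)P(b,b')=\pi(b')P(b',b)$, so that each street carries equal traffic in its two directions.

For a nonempty set $U\subseteq\mathcal B$, let $H_U=\min\{t\ge0:X_t\in U\}$, and define
\begin{gather*}
t_U=\max_z\E_zH_U,\qquad \thit=\max_y t_{\{y\}},\\
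\tmix=\min\{t\ge1:P^t(z,y)\ge\pi(y)/2\ \text{for all }z,y\}.
\end{gather*}
The last inequality persists for all $t\ge\tmix$. For a lazy reversible chain, $\tmix$ is at most four times the total variation mixing time, which is at most $2\thit+1$~\cite[Chs.~6 and 10]{lp}. Hence, for such chains,
\begin{equation}\label{eq:mixhit}
\tmix\le8\thit+4 .
\end{equation}

\subsubsection{Training data collection}
Let $n$ be the number of slots available for collection in one round. Collection begins at selection. Every slot yields the same amount of data, and repeated visits count repeatedly. After $t$ slots, the data are therefore distributed over the blocks as
\begin{equation}
L_t(b)=\frac1t\sum_{s=0}^{t-1}\mathbf 1\{X_s=b\}.
\end{equation}
A \emph{rule} specifies a stop $\tau\in\{1,\dots,n\}$ and an indicator $I$ of successful upload. We distinguish two kinds of rules.
\begin{itemize}
\item A rule is \emph{$\alpha$-reliable}, for $0<\alpha\le1$, if $\PP(I=1)\ge\alpha$. Both $\tau$ and $I$ may depend on the entire route and on extra randomness. This covers the route-indexed stops of~\cite{ma}.
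\item A rule is \emph{online} if $I=1$ and $\tau$ is a randomized stopping time. On entering slot $t$, the vehicle uses only $X_0,\dots,X_t$ and its own coins to decide whether to keep recording.
\end{itemize}
Our upper bounds use online rules, whereas our lower bounds allow the whole route to be known.

\subsection{The Federated Learning Procedure}
A \emph{design on $U$} is a finite set of vehicles. Vehicle $v$ has a starting block $x_v\in U$, a rule, and a weight $\omega_v\ge0$, with $\sum_v\omega_v=1$. The design is online or $\alpha$-reliable if all its rules are. Its expected collected distribution is
\begin{equation}
\Lambda=\sum_v\omega_v\,\E_{x_v}[L_{\tau_v}\mid I_v=1].
\end{equation}
In an online design, vehicles with the same start can be merged into one vehicle with a randomized rule, without changing $\Lambda$.

Let $\K_\alpha(U,n)$ be the set of all $\Lambda$ attained by $\alpha$-reliable designs on $U$. This set is a polytope. Indeed, the possible laws of $(X_0,\dots,X_n,\tau)$ given $I=1$ are those whose route marginal is at most $\PP_x/\alpha$. The set $\K_\alpha(U,n)$ is the convex hull, over $x\in U$, of linear images of these polytopes.

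Block $b$ has label distribution $p_b$ and loss $\F_b$. We weight the blocks by traffic density, one of the choices suggested in~\cite{ma}, so the regional loss is $\F=\sum_b\pi(b)\F_b$. In each round, vehicle $v$ takes $T$ gradient steps of size $\eta$ on $\sum_bL_{\tau_v}(b)\F_b$. The server then averages the models with the weights $\omega_v$. The global divergence of~\cite{ma} becomes
\begin{equation}\label{eq:dg}
\Dg=\Big\|\sum_b\big(\Lambda(b)-\pi(b)\big)p_b\Big\|_1\le\|\Lambda-\pi\|_1 .
\end{equation}
We call a design \emph{unbiased} if $\Lambda=\pi$. Such a design has $\Dg=0$ for every labeling, without knowledge of the labels.

\begin{remark}
In~\cite{ma}, the weights are given by a fixed formula. Our lower bounds cover that choice. Our upper bounds agree with it for one vehicle and for the grid fleets of Section~\ref{sec:grid}. For a general fleet, we choose the weights as part of the design.
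\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We first record, by a standard argument, why exact unbiasedness matters. Here all uploads succeed, and every round draws fresh routes starting in $U$.

\textbf{Assumption 1.} Each $\F_b$ is $G$-Lipschitz with a $\beta$-Lipschitz gradient, and $\F$ is bounded below.

\begin{theorem}\label{thm:train}
Run $K$ rounds with $\eta T=K^{-1/2}$, and let $\mathcal E_K=\frac1K\sum_{k<K}\E\|\nabla\F(\w_k)\|^2$.

(a) Under Assumption 1, an unbiased $1$-reliable design gives
\[
\mathcal E_K\le\frac{\F(\w_0)-\inf\F+\beta G^2}{\sqrt K}.
\]

(b) Suppose that $\pi\notin\K_1(U,n)$. There are convex losses satisfying Assumption 1 and an initial model such that $\liminf_K\mathcal E_K>0$ for every adaptive sequence of $1$-reliable designs on $U$ with deadline $n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

\textbf{Observation 1.} For this FL procedure, the existence of an unbiased design decides whether an error floor can be avoided for all such losses. The individual datasets may remain far from $\pi$. That effect, the client divergence of~\cite{ma}, is absorbed by the small step size.

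\section{Problem Formulation}\label{sec:problem}
We seek the shortest deadline that permits unbiased collection. Define $n^\star(U)$ as the least $n$ for which an unbiased online design on $U$ exists, or $\infty$ if there is none. A design remains feasible when the deadline grows. For one vehicle and the worst start, we write
\begin{equation}
n^\star=\max_x n^\star(\{x\}).
\end{equation}
One stop must satisfy $B-1$ linear equations. Convex duality lets us treat one linear combination of them at a time.

\begin{lemma}\label{lem:dual}
Let $\K$ be a nonempty polytope of distributions on $\mathcal B$.

(a) If every $f$ with $\pi(f)=0$ has some $\Lambda\in\K$ with $\Lambda(f)\ge0$, then $\pi\in\K$.

(b) There is a two-class labeling under which every $\Lambda\in\K$ has $\Dg\ge\min_{\Lambda'\in\K}\|\Lambda'-\pi\|_1$.
\end{lemma}
\begin{proof}
By the minimax theorem,
\[
\min_{\Lambda\in\K}\|\Lambda-\pi\|_1=\max_{\|f\|_\infty\le1}\min_{\Lambda\in\K}\big(\pi(f)-\Lambda(f)\big).
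\]
For (a), apply the hypothesis to $f-\pi(f)$ to see that the right side is at most zero. For (b), take a maximizing $f$ and set $p_b=\frac12(1+f(b),1-f(b))$. Then $\Dg=|\Lambda(f)-\pi(f)|$.
\end{proof}

\section{Stopping Rule Design}\label{sec:design}
In this section, we first show what no rule can achieve. We then match this limit for reversible chains, and finally determine the worst-case cost of dropping reversibility.

\subsection{A Lower Bound on the Deadline}
\begin{theorem}\label{thm:lower}
Let $P$ be irreducible. Call a design \emph{accurate} if it is $\alpha$-reliable, has deadline $n$, and satisfies $\|\Lambda-\pi\|_1\le\alpha/(16n)$.

(a) If there is an accurate design on $U$, then
\begin{equation}\label{eq:cap}
\E_\pi\big[(1-1/n)^{H_U}\big]\ge\alpha/24
\end{equation}
(with $0^0=1$), and $n+\tmix\ge\alpha t_U/48$.

(b) If there is an accurate design on $\{x\}$ for every block $x$, then $n\ge\alpha^3\thit/(2\cdot192^2)$.
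\end{theorem}

\begin{proof}
We construct a function that, with high probability, has a large average over \emph{every} prefix of a route from $U$. Let $\theta=1-1/n$ and
\[
\varphi(z)=\E_z\theta^{H_U},\qquad g=\varphi-\theta P\varphi .
\]
We have $\varphi=1$ on $U$ and $g=0$ outside $U$. Hence $0\le g\le1$. By stationarity, $\pi(g)=\pi(\varphi)/n$. Put
\[
Y_t=\theta^t\varphi(X_t),\qquad A_t=\sum_{s<t}\theta^sg(X_s).
\]
For a route starting in $U$, the process $Y_t+A_t$ is a martingale with initial value $1$. Let $\varepsilon=\alpha/4$ and
\[
\sigma=\min\{t\ge0:\ Y_t\le1/2\ \text{ or }\ A_{t+1}>\varepsilon\}.
\]
This is a stopping time, since $A_{t+1}$ depends only on $X_0,\dots,X_t$. Moreover, $\sigma\le n$ because $\theta^n<1/2$, and $A_\sigma\le\varepsilon$. Optional stopping gives $\E[1-Y_\sigma]=\E A_\sigma\le\varepsilon$. As $Y_\sigma\le1$, it follows that $\PP(Y_\sigma\le1/2)\le\alpha/2$.

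Suppose that $Y_\sigma>1/2$. Then $\varphi(X_s)>1/2$ for all $s\le\sigma$, and $A_{\sigma+1}>\varepsilon$. Consider the function
\[
\psi=2\varepsilon\varphi+ng .
\]
For $1\le t\le\sigma+1$, we have $L_t(\psi)\ge2\varepsilon L_t(\varphi)>\varepsilon$. For $\sigma+1<t\le n$, we have $L_t(\psi)\ge(n/t)A_t>\varepsilon$. Thus $L_\tau(\psi)>\varepsilon$, however $\tau$ is chosen.

Given $I=1$, the event $Y_\sigma>1/2$ has probability at least $1/2$. Therefore $\Lambda(\psi)\ge\alpha/8$. Since $0\le\psi\le2n$, accuracy gives $|\Lambda(\psi)-\pi(\psi)|\le n\|\Lambda-\pi\|_1\le\alpha/16$. Hence
\[
\alpha/16\le\pi(\psi)=(1+2\varepsilon)\pi(\varphi)\le\tfrac32\pi(\varphi),
\]
which proves~\eqref{eq:cap}.

For the remaining claims we use a restart bound. Suppose that a random time $R'$, independent of the route, satisfies $\PP_z(H_U\le R')\ge q$ for all $z$. The Markov property gives $t_U\le\E R'+(1-q)t_U$, so
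\begin{equation}\label{eq:restart}
t_U\le\E R'/q .
\end{equation}
Let $R$ be independent of the route with $\PP(R\ge t)=\theta^t$ for $t\ge0$. Then $\E R=n-1$ and $\varphi(z)=\PP_z(H_U\le R)$. If $\tmix$ is finite, take $R'=\tmix+R$ and $q=\pi(\varphi)/2\ge\alpha/48$ in~\eqref{eq:restart}. This completes (a).

For (b), fix a block $y$ and define $\varphi$ with $U=\{y\}$. By (a), $\pi(\varphi)\ge\alpha/24$. For any $x$, an accurate design on $\{x\}$ has
\[
\Lambda(\varphi)\ge\alpha/24-\alpha/32=\alpha/96 .
\]
Put $\lambda=\alpha/192$. As $0\le\varphi\le1$, some vehicle of this design has $\PP_x(L_\tau(\varphi)\ge\lambda\mid I=1)\ge\lambda$. So, with probability at least $\alpha\lambda$, a route from $x$ reaches $\{\varphi\ge\lambda\}$ before time $n$. By the strong Markov property, $\PP_x(H_{\{y\}}\le n+R)\ge\alpha\lambda^2$. Now~\eqref{eq:restart} gives $t_{\{y\}}\le2n/(\alpha\lambda^2)$.
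\end{proof}

\textbf{Observation 2.} Below the deadline in (a), Lemma~\ref{lem:dual}(b) gives a two-class labeling for which every $\alpha$-reliable design on $U$ has $\Dg>\alpha/(16n)$. Below the deadline in (b), the same holds for some single starting block. The server may know this labeling, and no better optimization algorithm can help.

\subsection{An Unbiased Rule for Reversible Chains}
Fix $f\ne0$ with $\pi(f)=0$. Let $h$ be the solution of $h-Ph=f$ with $\pi(h)=0$. Under every initial distribution,
\begin{align}
M_t&=\sum_{s=1}^t\big(h(X_s)-Ph(X_{s-1})\big)\nonumber\\
&=tL_t(f)+h(X_t)-h(X_0)\label{eq:M}
\end{align}
is a martingale with $M_0=0$. A vehicle can maintain $M_t$ as a running score. For $t_1<t_2$, the \emph{two-checkpoint rule} is
\begin{equation}\label{eq:rule}
\tau=\begin{cases}t_1,&M_{t_1}>0,\\ t_2,&\text{otherwise}.\end{cases}
\end{equation}
A positive score is divided by a short duration, and a negative score by a long one. Since $\E M_{t_1}^+=\E M_{t_1}^-$, we obtain
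\begin{equation}\label{eq:gain}
\E\frac{M_\tau}{\tau}=\frac{\E|M_{t_1}|}{2}\Big(\frac1{t_1}-\frac1{t_2}\Big).
\end{equation}
The task is to show that this gain exceeds the boundary terms $h(X_0)$ and $h(X_\tau)$ in~\eqref{eq:M}, by a deadline that does not depend on $f$. A normal approximation is not uniform in $f$ and $P$, because $f$ may be huge on rarely visited blocks. The proof therefore compares first absolute moments directly.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, for every lazy reversible irreducible chain and every nonempty $U$,
\[
n^\star(U)\le C_0\,(t_U+\tmix).
\]
The unbiased design can be taken to be a mixture of at most $B$ pairs, each consisting of a start in $U$ and a two-checkpoint rule.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:main}
For every lazy reversible irreducible chain and every nonempty $U$,
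\[
n^\star=\Theta(\thit),\qquad n^\star(U)+\tmix=\Theta(t_U+\tmix),
\]
with absolute constants.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} for $\alpha=1$, Theorem~\ref{thm:upper}, and~\eqref{eq:mixhit}.
\end{proof}

\textbf{Observation 3.} Theorem~\ref{thm:lower} allows the whole route to be known, while Theorem~\ref{thm:upper} uses no prediction. On these chains, perfect route prediction therefore shortens the worst-start deadline by at most a constant factor. Reacting to the route already driven is essential, however. Since $P^t(x,x)\ge\pi(x)$, a vehicle that starts at $x$, always uploads, and stops independently of its route has
\[
\|\Lambda-\pi\|_1\ge2\big(1-\pi(x)\big)/n
\]
at every deadline. This includes the full-data collection baseline of~\cite{ma}.

\begin{remark}
The stops in~\cite{ma} are deterministic functions of the route $(X_0,\dots,X_n)$. Our rules can be rounded to this form. For one vehicle, the variables $\PP(\tau=t\mid\text{route})\ge0$ that give a prescribed $\E L_\tau$ satisfy one equation per route and $B-1$ further equations. A vertex of this polytope randomizes on at most $B-1$ routes. Rounding these changes $\E L_\tau$ in $\ell_1$ by at most $2(B-1)$ times the largest route probability. If all entries of $P$ are at most $1/2$, the error is at most $2B\cdot2^{-n}$.
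\end{remark}

\subsection{The Cost of One-Way Streets}
Without reversibility, the boundary terms can greatly exceed the gain~\eqref{eq:gain}. They cancel if the vehicle stops on a return to its starting block. With a hard deadline, that return may come too late, and making this event rare enough costs a logarithmic factor. The next theorem shows that the factor is unavoidable.

\begin{theorem}\label{thm:oneway}
(a) Every lazy irreducible chain on $B$ blocks satisfies
\[
n^\star\le321\,\lceil2\thit\rceil\,\lceil\log_2(384B)\rceil .
\]

(b) For every sufficiently large odd $B$, there are a lazy chain on a directed ring of $B$ blocks, a start $x$, and a two-class labeling with the following property. Every $1$-reliable design on $\{x\}$ with deadline at most $\frac1{16}\thit\ln B$ has $\Dg>0$.
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:oneway}. For (b), let $B=2\ell+1$ and $x=1$. A vehicle either stays or moves to the next block on the ring. Block $\ell+1$ is a car park, which it leaves with probability $1/\ell$ per slot. It leaves every other block with probability $1/2$. A lap takes $5\ell$ slots on average, so $\thit\le5\ell$.

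Let $f=-1$ on blocks $1,\dots,\ell$, let $f=0$ in the car park, and let $f=1$ on the remaining $\ell$ blocks. Then $\pi(f)=0$. The labeling $p_b=\frac12(1+f(b),1-f(b))$ has $\Dg=|\Lambda(f)|$. Put $n=\lfloor\ell\ln\ell/3\rfloor$. For large $\ell$, this exceeds both $2\ell$ and $\frac1{16}\thit\ln B$. It suffices to prove that
\begin{equation}\label{eq:negative}
\E_x\max_{1\le t\le n}L_t(f)<0 .
\end{equation}

Let $W_k$ be the sum of $f$ over the first $k$ laps, with $W_0=0$. The lap sums are independent, with mean zero and variance $4\ell$. During lap $k$, the running sum first falls and then rises, so it never exceeds $\max(W_{k-1},W_k)$. The first $n$ slots lie within the first $\lceil n/(2\ell)\rceil\le n/\ell$ laps. Also, $L_t(f)<0$ for $t\le\ell$. Doob's $L^2$ inequality therefore gives
\[
\E_x\Big(\max_{t\le n}L_t(f)\Big)^+\le\frac1\ell\,\E\max_{k\le n/\ell}|W_k|\le\frac{4\sqrt n}{\ell}.
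\]

With probability $(1-1/\ell)^n=(1+o(1))\ell^{-1/3}$, the first stay in the car park lasts more than $n$ slots. In that event, every $t\le n$ has $tL_t(f)\le-\min(t,\ell)$, and so $L_t(f)\le-\ell/n$. The left side of~\eqref{eq:negative} is thus at most
\[
4\sqrt{\frac{\ln\ell}{3\ell}}-(3+o(1))\frac{\ell^{-1/3}}{\ln\ell},
\]
which is negative for large $\ell$.
\end{proof}

\section{Case Study: A Grid City}\label{sec:grid}
We now let the number of vehicles grow. The region is the torus $\mathbb Z_N^2$, with $B=N^2$. A vehicle stays put with probability $1/2$ and otherwise moves to a uniformly chosen neighbor. Here the additive mixing time in Corollary~\ref{cor:main} can be removed.

\begin{theorem}\label{thm:grid}
(a) Let $1\le S\le B/9$. Every unbiased $\alpha$-reliable design with $S$ vehicles, whatever their positions and weights, has deadline $n\ge c_\alpha(B/S)\log(B/S)$. Here $c_\alpha>0$ depends only on $\alpha$.

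(b) Let $\ell\ge3$ divide $N$, and place $S=(N/\ell)^2$ vehicles on the sublattice of spacing $\ell$. There is an unbiased online design with equal weights and deadline $O((B/S)\log(B/S))$.
\end{theorem}

\begin{proof}
(a) Let $\theta=1-1/n$ and $\Gamma=\sum_{t\ge0}\theta^tP^t$. The strong Markov property gives $\E_z\theta^{H_{\{x\}}}=\Gamma(z,x)/\Gamma(x,x)$. Averaging over $z$ yields $\E_\pi\theta^{H_{\{x\}}}=n/(B\,\Gamma(x,x))$.

The return probability $P^t(x,x)$ is at least that of the lazy walk on $\mathbb Z^2$, which is $\Omega(1/(t+1))$. Since $\theta^t\ge1/e$ for $t<n$, we get $\Gamma(x,x)\ge c\log(n+1)$ for an absolute $c>0$. Let $U$ be the set of starting blocks. By~\eqref{eq:cap},
\[
\frac\alpha{24}\le\sum_{x\in U}\E_\pi\theta^{H_{\{x\}}}\le\frac{Sn}{cB\log(n+1)} .
\]
This first gives $n=\Omega_\alpha(B/S)$. Substituting that bound into the logarithm proves (a).

(b) A route reduced modulo $\ell$ is the lazy walk on $\mathbb Z_\ell^2$, started at the origin. Its maximal hitting time is $O(\ell^2\log\ell)$~\cite[Ch.~10]{lp}. Let every vehicle apply to its reduced route the unbiased rule that Corollary~\ref{cor:main} provides for this smaller torus. Then $\Lambda$ is invariant under translations by the sublattice, and its reduction modulo $\ell$ is uniform. Hence $\Lambda$ is uniform. Finally, $\ell^2=B/S$.
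\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have studied how far the stopping decision of Sense4FL can reduce the global divergence on known lazy Markov routes with a stationary target. It can remove the divergence entirely. For one vehicle and the worst start, the necessary and sufficient deadline has the order of the hitting time when the chain is reversible. Without reversibility, it is larger by at most a logarithmic factor, which is attained. For fleets with free weights on reversible chains, the hitting time of the starting positions plays the same role, up to an additive mixing time.

These results concern orders of growth. Our constants are large and not optimized, and we report no experiments. The individual rules are simple, but their mixture is obtained by duality, and we do not give an efficient algorithm for finding it. Finding such an algorithm, and deciding whether $\tmix$ can be dropped from Theorem~\ref{thm:upper}, remain open.

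\appendix
\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}
(a) Write $\w_{k+1}=\w_k-\eta T\mathbf d_k$, where $\mathbf d_k$ is the weighted average of the local gradients in round $k$. Then $\|\mathbf d_k\|\le G$. The $t$-th local iterate lies within $\eta tG$ of $\w_k$, so
\[
\Big\|\mathbf d_k-\sum_{v,b}\omega_vL_{\tau_v}(b)\nabla\F_b(\w_k)\Big\|\le\frac{\beta\eta TG}2 .
\]
By unbiasedness, the sum has conditional mean $\nabla\F(\w_k)$ given $\w_k$. Smoothness now yields
\[
\E\F(\w_{k+1})\le\E\F(\w_k)-\eta T\,\E\|\nabla\F(\w_k)\|^2+\beta\eta^2T^2G^2 .
\]
Summing over $k<K$ proves the claim.

(b) Let $\F_b(\w)=\frac12\|\w-\mathbf e_b\|^2$ for $\|\w-\mathbf e_b\|\le2$, and $\F_b(\w)=2\|\w-\mathbf e_b\|-2$ otherwise. Here $\mathbf e_b$ is the $b$-th unit vector of $\mathbb R^B$. These losses are convex and satisfy Assumption 1. Start in the probability simplex. All iterates stay there, $\nabla\F(\w_k)=\w_k-\pi$, and
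\[
\w_{k+1}=\kappa\w_k+(1-\kappa)\sum_v\omega_vL_{\tau_v},
\]
where $\kappa=(1-\eta)^T\le e^{-1/\sqrt K}$. By convexity of $\K_1(U,n)$, we have $\E\w_k=\kappa^k\w_0+(1-\kappa^k)\Lambda_k$ for some $\Lambda_k\in\K_1(U,n)$. Let $d>0$ be the Euclidean distance from $\pi$ to this polytope. Then $\|\E\w_k-\pi\|\ge d-\sqrt2\kappa^k$, and Jensen's inequality gives $\liminf_K\mathcal E_K\ge d^2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $f\ne0$ with $\pi(f)=0$, and let $h$ and $M$ be as in~\eqref{eq:M}. Write $\mathcal G_t$ for the $\sigma$-field generated by $X_0,\dots,X_t$. The increments of $M$ are
\begin{equation}\label{eq:inc}
M_{t+1}-M_t=h(X_{t+1})-h(X_t)+f(X_t).
\end{equation}
If the vehicle stays put, the increment is $f(X_t)$. Laziness therefore gives
\begin{equation}\label{eq:lazy}
|f(z)|\le2\,\E_z|M_1|\qquad\text{for all }z.
\end{equation}
We repeatedly use that $|M_t|$ is a submartingale, together with Doob's inequality $\PP(\max_{s\le t}|M_s|\ge\lambda)\le\E|M_t|/\lambda$. Set
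\[
u=\max(\tmix,\lceil4t_U\rceil),\qquad a=\E_\pi|M_u| .
\]
By~\eqref{eq:lazy}, $a>0$. The first lemma shows that the gain grows without bound in units of $a$. The second controls the boundary terms in the same units.

\begin{lemma}\label{lem:growth}
For every initial distribution and every integer $J\ge1$, we have $\E|M_{2Ju}|\ge\frac3{32}\sqrt J\,a$.
\end{lemma}
\begin{proof}
For $1\le j\le J$, let $D_j=M_{2ju}-M_{(2j-1)u}$ and
\[
\xi_j=\tfrac12\big(\operatorname{sgn}D_j-\E[\operatorname{sgn}D_j\mid\mathcal G_{(2j-1)u}]\big).
\]
Then $|\xi_j|\le1$ and $\E\xi_j^2\le1/4$. The sums $\zeta_j=J^{-1/2}\sum_{i\le j}\xi_i$ form a martingale with $\E\zeta_J^2\le1/4$. Let $E_j$ be the event that $|\zeta_i|<1$ for all $i<j$. It belongs to $\mathcal G_{(2j-2)u}$, and $\PP(E_j)\ge3/4$ by Kolmogorov's maximal inequality. The stopped sum
\[
Z=J^{-1/2}\sum_{j=1}^J\mathbf 1_{E_j}\xi_j
\]
satisfies $|Z|\le2$.

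Put $\gamma(z)=\E_z|M_u|$, so that $\pi(\gamma)=a$. The variable $\mathbf 1_{E_j}\xi_j$ is $\mathcal G_{2ju}$-measurable and has conditional mean zero given $\mathcal G_{(2j-1)u}$. It is thus orthogonal both to $M_{2Ju}-M_{2ju}$ and to $M_{(2j-1)u}$. Hence
\begin{align*}
\E[M_{2Ju}\mathbf 1_{E_j}\xi_j]&=\E[D_j\mathbf 1_{E_j}\xi_j]\\
&=\tfrac12\E\big[\mathbf 1_{E_j}\gamma(X_{(2j-1)u})\big]\\
&\ge\tfrac12\cdot\tfrac34\cdot\tfrac a2 .
\end{align*}
The last step holds because $u\ge\tmix$, so the law of $X_{(2j-1)u}$ given $\mathcal G_{(2j-2)u}$ is at least $\pi/2$. Summing over $j$ gives $2\E|M_{2Ju}|\ge\E[M_{2Ju}Z]\ge\frac3{16}\sqrt J\,a$.
\end{proof}

\begin{lemma}\label{lem:boundary}
We have $\pi(|h|)\le3a$ and
\[
\PP_\pi\Big(\max_{0\le t<u}|h(X_t)|>110a\Big)\le\tfrac14 .
\]
\end{lemma}
\begin{proof}
Let $X_0\sim\pi$. By reversibility, the path $X'_t=X_{u-t}$, $0\le t\le u$, has the same law as the original. Let $M'$ be defined from $X'$ by~\eqref{eq:M}. Then
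\[
M'_u-M'_{u-t}=h(X_0)-h(X_t)+\sum_{s=1}^tf(X_s).
\]
Subtract this from~\eqref{eq:M}. With $k=2h-f$, we get
\begin{equation}\label{eq:fb}
k(X_t)-k(X_0)=M_t-(M'_u-M'_{u-t}).
\end{equation}
In particular, $\E_\pi|k(X_u)-k(X_0)|\le2a$. The law of $(X_0,X_u)$ is at least $\frac12\pi\otimes\pi$, and $\pi(k)=0$. Jensen's inequality therefore gives $\pi(|k|)\le4a$. By~\eqref{eq:lazy}, $\pi(|f|)\le2a$. Since $2h=k+f$, the first claim follows.

For the second claim, consider the four events
\begin{gather*}
\max_{t\le u}|M_t|>20a,\qquad\max_{t\le u}|M'_t|>20a,\\
|k(X_0)|>80a,\qquad\max_{t<u}|f(X_t)|>80a .
\end{gather*}
Each of the first three has probability at most $1/20$, by the inequalities of Doob and Markov. For the fourth, look at the first $t<u$ with $|f(X_t)|>80a$. With conditional probability at least $1/2$ the vehicle then stays put, and~\eqref{eq:inc} forces $\max_{s\le u}|M_s|>40a$. So the fourth event has probability at most $2/40$.

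Outside these events, \eqref{eq:fb} gives $|k(X_t)|\le140a$. Thus $2|h(X_t)|\le220a$ for all $t<u$.
\end{proof}

\emph{Step 1: the starting block.} Let $\mu$ be the law of $X_{H_U}$ under $\PP_\pi$. Markov's inequality gives $\PP_\pi(H_U\ge u)\le1/4$. By Lemma~\ref{lem:boundary}, $\mu(|h|\le110a)\ge1/2$. Let $\mu'$ be $\mu$ conditioned on this set. Then $\mu'$ is supported on $U$, and
\begin{equation}\label{eq:start}
\mu'\le2\mu,\qquad\mu'(|h|)\le110a .
\end{equation}

\emph{Step 2: the checkpoints.} Let $\nu(y)$ be the expected number of visits to $y$ strictly before $H_U$, under $\PP_\pi$. Reversing each path gives
\[
\nu(y)=\pi(y)\sum_{t\ge0}\PP_y(H_U>t)\le t_U\,\pi(y).
\]
Counting the visits at times $0,\dots,H_U$ in two ways gives $\nu+\mu=\pi+\nu P$. For every integer $r\ge0$, telescoping yields
\begin{equation}\label{eq:window}
\sum_{t=r}^{r+u-1}\mu P^t=u\pi+\nu P^{r+u}-\nu P^r\le\tfrac54u\,\pi .
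\end{equation}
Take $J=6000^2$ and $m=2Ju$. By~\eqref{eq:start}, \eqref{eq:window}, and Lemma~\ref{lem:boundary}, the average over $0\le j<u$ of
\[
\E_{\mu'}|h(X_{m+j})|+\E_{\mu'}|h(X_{3m+j})|
\]
is at most $2\cdot2\cdot\frac54\cdot3a=15a$. Choose $j$ for which this sum is at most $15a$. Set $t_1=m+j$ and $t_2=3m+j$. Then $t_2\ge2t_1$.

\emph{Step 3: the gain exceeds the boundary terms.} Let $\tau$ be the rule~\eqref{eq:rule}. By~\eqref{eq:M}, \eqref{eq:gain}, and Lemma~\ref{lem:growth},
\begin{align*}
t_1\E_{\mu'}L_\tau(f)&\ge\tfrac14\E_{\mu'}|M_{t_1}|-110a-15a\\
&\ge\Big(\frac{3\cdot6000}{128}-125\Big)a>0 .
\end{align*}
Hence some $x\in U$ has $\E_xL_\tau(f)>0$.

\emph{Step 4: all functions at once.} The deadline $n=(6J+1)u$ is at least $t_2$ and does not depend on $f$. There are finitely many deterministic stopping times bounded by $n$. Let $\K$ be the convex hull of the vectors $\E_xL_\tau$, over $x\in U$ and two-checkpoint rules with $t_2\le n$. Step 3 and Lemma~\ref{lem:dual}(a) show that $\pi\in\K$. By Carath\'eodory's theorem, $\pi$ is a convex combination of at most $B$ of these vectors.

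Give the vehicle at $x$ the total coefficient of the pairs that start at $x$ as its weight. Let it choose among their rules with probabilities proportional to the coefficients. This online design is unbiased, and $n=O(t_U+\tmix)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:oneway}(a)}\label{app:oneway}
Fix a start $x$ and $f\ne0$ with $\pi(f)=0$. Equations~\eqref{eq:M}, \eqref{eq:inc}, and~\eqref{eq:lazy} do not use reversibility. Set
\begin{gather*}
u=\lceil2\thit\rceil,\qquad r=\lceil\log_2(384B)\rceil,\\
w=ru,\qquad v=80w,\qquad m=2v,
\end{gather*}
and let $A=\max_z\E_z|M_v|$. From any start, any given block is reached within $u$ steps with probability at least $1/2$.

\emph{Step 1: the size of the martingale.} We claim that
\begin{equation}\label{eq:size}
\E_x|M_m|\ge A/4,\qquad\E_x|M_{5v}|\le5A .
\end{equation}
The second bound is the triangle inequality over five intervals of length $v$.

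For the first, let $z$ attain $A$ and put $\sigma=H_{\{z\}}$. If $Y$ has mean zero and $c$ is a constant, then $\E|Y|\le\E|c+Y|+|c|\le2\E|c+Y|$. On the event $\sigma\le u$, we have $\sigma+v\le m$, and so
\[
\E_x\big[|M_m|\bigm|\mathcal G_\sigma\big]\ge\E_x\big[|M_{\sigma+v}|\bigm|\mathcal G_\sigma\big]\ge A/2 .
\]
This event has probability at least $1/2$, which proves~\eqref{eq:size}.

\emph{Step 2: the range of $h$.} We claim that
\begin{equation}\label{eq:osc}
\max h-\min h\le6BA .
\end{equation}
Sort the values of $h$, and let $\Delta$ be the largest gap between consecutive values. It suffices to show that $\Delta\le6A$, so assume that $\Delta>2A$. Start the chain at a minimizer of $h$. With probability at least $1/2$, it reaches a maximizer within $u$ steps. In that event, some step increases $h$ by at least $\Delta$.

By~\eqref{eq:lazy}, $|f|\le2A$. By~\eqref{eq:inc}, that step increases $M$ by at least $\Delta-2A$, so $\max_{t\le u}|M_t|\ge(\Delta-2A)/2$. Doob's inequality gives $\frac12\le2A/(\Delta-2A)$, that is, $\Delta\le6A$.

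\emph{Step 3: checkpoints at returns.} For $i=1,2$, let
\[
\tau_i=\min\big(\min\{t\ge im:X_t=x\},\ im+w\big).
\]
Then $m\le\tau_1<\tau_2\le5v$ and $\PP_x(X_{\tau_i}\ne x)\le2^{-r}$. Let $\iota=1$ if $M_{\tau_1}>0$, and let $\iota=2$ otherwise. The rule $\tau=\tau_\iota$ is online. Optional stopping and~\eqref{eq:size} give
\[
\E_x\frac{M_\tau}{\iota m}=\frac{\E_x|M_{\tau_1}|}{4m}\ge\frac A{16m}.
\]
We have $|1/\tau-1/(\iota m)|\le w/m^2$ and $\E_x|M_\tau|\le5A$. By~\eqref{eq:osc}, we also have $\E_x|h(x)-h(X_\tau)|\le12BA\,2^{-r}$. Substituting into~\eqref{eq:M} yields
\[
m\,\E_xL_\tau(f)\ge A\Big(\frac1{16}-\frac{5w}m-12B\,2^{-r}\Big)\ge0,
\]
since each subtracted term is at most $1/32$.

The deadline $2m+w=321ru$ does not depend on $f$. Apply Lemma~\ref{lem:dual}(a) to the convex hull of the vectors $\E_xL_\tau$, over deterministic stopping times with this deadline. It gives a randomized online rule with $\E_xL_\tau=\pi$.\hfill$\square$

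\end{document}
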